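\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assumpt}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vc}[1]{\bm{#1}}

\title{\bf A Short Derivation of the Joint Queue Length Distribution
in a FIFO Single-Server Queue with Multiple Batch Markovian Arrival
Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stationary FIFO single-server queue with
multiple batch Markovian arrival streams, class-dependent service
times and utilization less than one. Masuyama and Takine expressed its
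joint queue length distributions, at departures and at a random time,
through the virtual waiting time distribution. We give an elementary
proof of their result, made of one computation with a discrete-time
Markov chain and one telescoping sum. The relation between the two
distributions, which was the starting point of their proof, comes out
as a consequence, together with its explicit solution. For
state-independent discrete phase-type batch sizes and a finite mean
virtual waiting time, the same formulas yield a single recursion whose
truncation error is bounded in the queue length distribution itself.
\end{abstract}

\section{Introduction}

In this paper, we give a short proof of the main result of Masuyama
and Takine \cite{MT}. It concerns a stable FIFO single-server queue in
which a finite-state Markov chain generates batches of customers of
several classes, each class having its own service time distribution.
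The result expresses the generating function of the stationary joint
queue length through the virtual waiting time distribution. It
consists of a formula at departure epochs \cite[Theorem IV.2]{MT} and
a relation between departure epochs and a random time
\cite[Theorem IV.1]{MT}. These are (\ref{eq:q}) and (\ref{eq:rel})
below, and we prove both under the assumptions of \cite{MT}.

Queues of this kind with single arrivals were solved by Takine, both
through the attained waiting time \cite{TakQL} and through a
distributional form of Little's law \cite{TakDLL}. Later, He \cite{He}
treated semi-Markov arrivals and phase-type service times by means of
the age of the batch in service.

The usual distributional Little's law fails for batch arrivals, and so
the proof in \cite{MT} has three stages. It takes the distribution of
the work found by an arriving batch from \cite{TH}. It then follows a
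customer of a size-biased batch until its departure. Finally it passes
to a random time by an invariant relation taken from \cite{TakDLL}.
The simplest proofs that we know of such relations balance the flows
into and out of each state; see Kim, Chae and Lee \cite{KCL} for one
class and Boon, Boxma, Kella and Miyazawa \cite{BBKM} for several.
They simplify the third stage, but it remains a separate argument. The
resulting formulas are turned into an algorithm in \cite{MT} by
uniformization, with the help of eight lemmas.

Our proof uniformizes the model at the outset, rather than the
formulas at the end. A random time can then be taken to be the instant
just before a step of a discrete-time Markov chain, so that no theorem
is needed to compare time averages with arrival or departure averages.
One lemma counts the customers who line up behind a given customer
during $t$ steps. Taking $t$ to be the number of steps in the sojourn
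time gives the distribution at departures, and summing over all
smaller $t$ gives the distribution at a random time. The invariant
relation is then the formula for a finite geometric sum. The only
queueing result that we quote is the existence of the stationary queue
\cite{Loynes}.

The ingredients have a long history. Uniformization is due to Jensen
\cite{Jensen}. That a FIFO customer leaves behind exactly those who
came after it is classical, and it is also the basis of the second
stage in \cite{MT}. Looking back from a fixed time and asking which
customers are still present is the idea behind the distributional
Little's law \cite{HN,BN,TakDLL}. Our telescoping sum is a form of
that idea which allows both classes and batches.

The paper is organized as follows. Section \ref{sec:model} sets up the
model, and section \ref{sec:soj} contains the lemma. Section
\ref{sec:joint} proves the main result and its phase-type version.
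Section \ref{sec:impl}, which the proof does not need, shows that the
computation and its error analysis also become shorter. Section
\ref{sec:concl} concludes the paper.

\section{Model}\label{sec:model}

The model is that of \cite{MT}. Let $\K=\{1,\dots,K\}$ be the set of
classes. Arrivals are driven by an irreducible Markov chain on
$\{1,\dots,M\}$. The $(i,j)$th element of $\vc{D}_k(n)$ is the rate at
which the chain moves from $i$ to $j$ (possibly $j=i$) and releases a
batch of $n\ge1$ customers of class $k$. Put
$\vc{D}_k=\sum_n\vc{D}_k(n)$. The off-diagonal elements of $\vc{C}$
are the rates of moves without arrivals, and its diagonal makes
$\vc{C}+\sum_k\vc{D}_k$ a generator. Let $\vc{\pi}$ be the stationary
probability vector of this generator, and let $\vc{e}$ be a column
vector of ones.

Service times are independent of each other and of the arrivals. Those
of class $k$ have distribution function $H_k$ and finite mean $h_k$.
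One server works at unit rate in FIFO order whenever there is work. We
assume
\[
0<\lambda_k=\sum_{n\ge1}n\vc{\pi}\vc{D}_k(n)\vc{e}<\infty,
\qquad \rho=\sum_{k\in\K}\lambda_kh_k<1 .
\]
Zero service times are allowed. Customers who depart at the same
instant do so one by one, after any arrival at that instant.

Let $V$, $\vc{N}=(N_1,\dots,N_K)$ and $S$ be the virtual waiting time,
the numbers of customers of each class in the system, and the state of
the chain, at a fixed time in steady state. Write $\vc{\delta}(i)$ for
the $i$th unit row vector of length $M$, and
$\vc{z}^{\vc{n}}=z_1^{n_1}\cdots z_K^{n_K}$. Unless stated otherwise,
$|z_k|\le1$ for all $k$. We define
\[
\vc{v}(x)=\E[1\{V\le x\}\vc{\delta}(S)],\qquad
\vc{p}^*(\vc{z})=\E[\vc{z}^{\vc{N}}\vc{\delta}(S)] .
\]
With $\theta=\max_i|C_{i,i}|$, we also define
\[
\vc{G}(\vc{z})=\vc{C}+\sum_{k\in\K}\sum_{n\ge1}z_k^n\vc{D}_k(n),
\qquad
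\vc{F}(\vc{z})=\vc{I}+\theta^{-1}\vc{G}(\vc{z}).
\]
The power series $\vc{F}(\vc{z})$ has nonnegative coefficients, and
$\vc{F}(1,\dots,1)$ is a stochastic matrix.

We now construct the queue by uniformization. Take epochs $T_s$
($s\in\mathbb{Z}$), called \emph{ticks}, with $T_0=0$ and with
independent exponential gaps of mean $1/\theta$. Independently of the
gaps, take a stationary sequence of \emph{marks}. The mark of tick $s$
consists of a state $S_s$ and possibly a batch with its service times.
Given all earlier marks, with $S_{s-1}=i$,
\begin{itemize}
\item with probability $[\vc{I}+\theta^{-1}\vc{C}]_{i,j}$, we have
$S_s=j$ and no batch;
\item with probability $[\theta^{-1}\vc{D}_k(n)]_{i,j}$, we have
$S_s=j$ and a batch of $n$ class $k$ customers, whose service times
are drawn independently from $H_k$.
\end{itemize}
The sequence of gaps and marks is stationary and ergodic, and the mean
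work per tick, $\rho/\theta$, is less than the mean gap. Under these
conditions Loynes' theorem \cite{Loynes} gives a unique finite
stationary sequence of workloads just before ticks. Each is a function
of the earlier input, and almost surely infinitely many of those with
$s<0$ are zero. In particular the number of customers present is
finite.

The ticks with $s<0$ form a Poisson process on $(-\infty,0)$, so the
input before time $0$ is that of the time-stationary model. Hence
\emph{we may take $(V,\vc{N},S)$ to be the state just before tick
$0$}, with $S=S_{-1}$.

Let $\B_k(s)$ be the set, possibly empty, of class $k$ customers
brought by tick $s$. Its mean size is $\lambda_k/\theta$. If
$\vc{N}^{(c)}$ and $S^{(c)}$ are the queue length vector and the state
of the chain just after customer $c$ departs, their generating
function averaged over class $k$ customers is
\begin{equation}\label{eq:defq}
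\vc{q}_k^*(\vc{z})=\frac{\theta}{\lambda_k}\,
\E\Bigl[\sum_{c\in\B_k(0)}\vc{z}^{\vc{N}^{(c)}}
\vc{\delta}(S^{(c)})\Bigr].
\end{equation}
This is the quantity studied in \cite{MT}. By the ergodic theorem it
is also the long-run average over class $k$ departures.

\section{Sojourn Time Distribution}\label{sec:soj}

In this section, we measure sojourn times in ticks. For a customer $c$
brought by tick $s$, let $J_c$ be the number of ticks after $s$ that
occur no later than the departure of $c$. For $t\ge0$, let
$\vc{L}_c(t)$ count, by class, the customers brought by ticks
$s,\dots,s+t$ who come after $c$ in the order of service, and put
\[
\vc{y}_c(t)=\vc{z}^{\vc{L}_c(t)}\vc{\delta}(S_{s+t}).
\]
This vector is defined whether or not $c$ has left by tick $s+t$.

Let $\vc{v}_{k,m}$ be the convolution of $\vc{v}$ with $m$ copies of
$H_k$. For $j,l\ge0$ we define
\begin{equation}\label{eq:r}
\vc{r}_{k,j}(l)=\sum_{m\ge1}\int_0^\infty
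e^{-\theta x}\frac{(\theta x)^j}{j!}\,d\vc{v}_{k,m}(x)\,\vc{D}_k(m+l),
\qquad
\vc{r}_{k,j}^*(z_k)=\sum_{l\ge0}z_k^l\,\vc{r}_{k,j}(l).
\end{equation}
All integrals include the atom at zero. Since
$\vc{v}_{k,m}(\infty)=\vc{\pi}$, we have
\begin{equation}\label{eq:rsum}
\sum_{j\ge0}\vc{r}_{k,j}^*(z_k)
=\sum_{n\ge1}(1+z_k+\dots+z_k^{n-1})\,\vc{\pi}\vc{D}_k(n).
\end{equation}
In particular, the elements of all the $\vc{r}_{k,j}(l)$ ($j,l\ge0$)
add up to $\lambda_k$.

\begin{lem}\label{lem:key}
For every tick $s$, every $k\in\K$ and all $j,t\ge0$,
\[
\theta\,\E\Bigl[\sum_{c\in\B_k(s)}1\{J_c=j\}\,\vc{y}_c(t)\Bigr]
=\vc{r}_{k,j}^*(z_k)\,\vc{F}(\vc{z})^t .
\]
\end{lem}

\begin{proof}
By stationarity we may take $s=0$. Consider the event that tick $0$
brings $m+l$ customers of class $k$. The $m$th of them has $l$
customers of the batch behind it, and its sojourn time is $V$ plus $m$
new service times. Thus the probability that the event occurs, this
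sojourn time is at most $x$, and $S_0=i$, is the $i$th element of
$\theta^{-1}\vc{v}_{k,m}(x)\vc{D}_k(m+l)$. The epochs $T_1,T_2,\dots$
are independent of all this, so a sojourn time of length $x$ contains
a Poisson number of them with mean $\theta x$. Summing over $m$ and
$l$ gives the case $t=0$.

Next, condition on all gaps and on the marks up to tick $t$. They
determine $\B_k(0)$, and they determine $J_c$ for $c\in\B_k(0)$,
because later arrivals do not delay $c$. By the rule for drawing the
next mark, the conditional mean of $\vc{y}_c(t+1)$ is
$\vc{y}_c(t)\vc{F}(\vc{z})$. The lemma follows by induction on $t$.
\end{proof}

\section{Joint Queue Length Distribution}\label{sec:joint}

We use Lemma \ref{lem:key} with $t=j$ in subsection \ref{sub:dep} and
with $t<j$ in subsection \ref{sub:time}. Subsection \ref{sub:ph}
specializes to phase-type batch sizes.

\subsection{Distribution immediately after departures}\label{sub:dep}

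\begin{thm}\label{thm:q}
For $k\in\K$,
\begin{align}
\lambda_k\vc{q}_k^*(\vc{z})
&=\sum_{j\ge0}\vc{r}_{k,j}^*(z_k)\vc{F}(\vc{z})^j
\label{eq:qF}\\
&=\sum_{m\ge1}\sum_{l\ge0}z_k^l\int_0^\infty
d\vc{v}(x)\,\vc{D}_k(m+l)\,e^{\vc{G}(\vc{z})x}
\Bigl[\int_0^\infty dH_k(y)\,e^{\vc{G}(\vc{z})y}\Bigr]^m .
\label{eq:q}
\end{align}
\end{thm}

\begin{proof}
Under FIFO, the summand in (\ref{eq:defq}) is $\vc{y}_c(J_c)$. Lemma
\ref{lem:key} with $t=j$, summed over $j$, therefore gives
(\ref{eq:qF}). To get (\ref{eq:q}), insert (\ref{eq:r}) and use
$\sum_je^{-\theta x}(\theta x)^j\vc{F}^j/j!=e^{\vc{G}x}$ and
$e^{\vc{G}(x+y)}=e^{\vc{G}x}e^{\vc{G}y}$. All sums converge
absolutely, because $\lambda_k<\infty$ and the absolute row sums of
$\vc{F}(\vc{z})$ are at most one.
\end{proof}

\subsection{Distribution at a random time}\label{sub:time}

We define the power series
\begin{equation}\label{eq:u}
\vc{u}_k^*(\vc{z})=\theta^{-1}\sum_{j\ge1}\vc{r}_{k,j}^*(z_k)
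\bigl[\vc{I}+\vc{F}(\vc{z})+\dots+\vc{F}(\vc{z})^{j-1}\bigr],
\qquad k\in\K .
\end{equation}

\begin{thm}\label{thm:p}
If $|z_k|<1$ for all $k$, then the series (\ref{eq:u}) converge and
\begin{equation}\label{eq:p}
\vc{p}^*(\vc{z})=\vc{\pi}-\sum_{k\in\K}(1-z_k)\vc{u}_k^*(\vc{z}).
\end{equation}
If $|z_k|\le1$ for all $k$, then
\begin{equation}\label{eq:rel}
\vc{p}^*(\vc{z})\vc{G}(\vc{z})
=\sum_{k\in\K}\lambda_k(z_k-1)\vc{q}_k^*(\vc{z}).
\end{equation}
\end{thm}

\begin{proof}
Let $\vc{z}\in[0,1)^K$. List the customers present just before tick
$0$ as $c_1,\dots,c_n$ in the order of service, and put $\zeta_i=z_k$
if $c_i$ is of class $k$. Then
\[
1-\vc{z}^{\vc{N}}=1-\zeta_1\cdots\zeta_n
=\sum_{i=1}^n(1-\zeta_i)\,\zeta_{i+1}\cdots\zeta_n .
\]
A customer $c$ brought by tick $-1-t$ is in the list if and only if
$J_c>t$. If it is $c_i$, then by FIFO all who have arrived behind it
are also in the list, so that
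$\zeta_{i+1}\cdots\zeta_n\vc{\delta}(S)=\vc{y}_c(t)$. Hence
\[
(1-\vc{z}^{\vc{N}})\vc{\delta}(S)
=\sum_{k\in\K}(1-z_k)\sum_{t\ge0}\
\sum_{c\in\B_k(-1-t)}1\{J_c>t\}\,\vc{y}_c(t).
\]
All terms are nonnegative. Taking expectations by Lemma \ref{lem:key}
gives (\ref{eq:p}) and shows that each $\vc{u}_k^*(\vc{z})$ is finite.

Since $\vc{G}=\theta(\vc{F}-\vc{I})$, we have
$\vc{u}_k^*\vc{G}=\sum_{j\ge0}\vc{r}_{k,j}^*(\vc{F}^j-\vc{I})$. By
(\ref{eq:qF}) and (\ref{eq:rsum}), multiplying (\ref{eq:p}) by
$\vc{G}$ thus yields
\[
\vc{p}^*\vc{G}=\sum_{k\in\K}\lambda_k(z_k-1)\vc{q}_k^*
+\vc{\pi}\Bigl[\vc{G}+\sum_{k\in\K}\sum_{n\ge1}(1-z_k^n)\vc{D}_k(n)\Bigr].
\]
The last term is $\vc{\pi}(\vc{C}+\sum_k\vc{D}_k)=\vc{0}$, which gives
(\ref{eq:rel}).

Finally, $\vc{u}_k^*$ has nonnegative coefficients and is finite on
$[0,1)^K$, so it converges absolutely when all $|z_k|<1$. The series
$\vc{p}^*$, $\vc{q}_k^*$ and $\vc{G}$ do so when all $|z_k|\le1$.
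Power series that agree on $[0,1)^K$ have the same coefficients, so
both identities hold as stated.
\end{proof}

This completes the proof of the main result of \cite{MT}.

\begin{rem}
Integrating the Poisson expansion of $e^{\vc{G}y}$ term by term shows
that
\[
\vc{u}_k^*(\vc{z})=\sum_{m\ge1}\sum_{l\ge0}z_k^l\int_0^\infty
d\vc{v}_{k,m}(x)\,\vc{D}_k(m+l)\int_0^xe^{\vc{G}(\vc{z})y}\,dy .
\]
Thus (\ref{eq:p}) is a distributional Little's law for batch arrivals.
It differs from the usual form in that the sojourn time enters jointly
with the number $l$ of customers behind in the same batch. Unlike
(\ref{eq:rel}), it gives $\vc{p}^*(\vc{z})$ without inverting
$\vc{G}(\vc{z})$.
\end{rem}

\subsection{Discrete phase-type batch sizes}\label{sub:ph}

For completeness we deduce \cite[Theorem IV.3]{MT}, by the same
Kronecker product identity as in that paper.

\begin{assumpt}\label{ass:ph}
For each $k\in\K$, $\vc{D}_k(n)=g_k(n)\vc{D}_k$ with
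$g_k(n)=\vc{\alpha}_k\vc{P}_k^{n-1}(\vc{I}-\vc{P}_k)\vc{e}$. Here
$\vc{\alpha}_k$ is a probability vector and $\vc{P}_k$ is a
substochastic matrix of spectral radius less than one.
\end{assumpt}

Let $\vc{q}_k(\vc{n})$ be the coefficient of $\vc{z}^{\vc{n}}$ in
$\vc{q}_k^*(\vc{z})$. Likewise, let $\vc{v}_k(\vc{n})$,
$\vc{A}_k(\vc{n})$ and $\vc{\Gamma}_k(\vc{n})$ be the coefficients of
\[
\vc{v}_k^*=\int_0^\infty d\vc{v}(x)\vc{D}_ke^{\vc{G}(\vc{z})x},\quad
\vc{A}_k^*=\int_0^\infty dH_k(y)e^{\vc{G}(\vc{z})y},\quad
\vc{\Gamma}_k^*=[\vc{I}-\vc{P}_k\otimes\vc{A}_k^*]^{-1}.
\]

\begin{coro}
Under Assumption \ref{ass:ph},
\[
\lambda_k\vc{q}_k(\vc{n})=\sum_{l=0}^{n_k}\
\sum_{\vc{n}_1+\vc{n}_2+\vc{n}_3=\vc{n}-l\vc{e}_k}
\vc{v}_k(\vc{n}_1)[\vc{\alpha}_k\otimes\vc{A}_k(\vc{n}_2)]
\vc{\Gamma}_k(\vc{n}_3)
\bigl[\{\vc{P}_k^l(\vc{I}-\vc{P}_k)\vc{e}\}\otimes\vc{I}\bigr],
\]
where the $\vc{n}_i$ are nonnegative integer vectors and $\vc{e}_k$ is
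the $k$th unit vector of length $K$.
\end{coro}

\begin{proof}
In (\ref{eq:q}), write
\[
g_k(m+l)(\vc{A}_k^*)^m=(\vc{\alpha}_k\otimes\vc{A}_k^*)
(\vc{P}_k\otimes\vc{A}_k^*)^{m-1}
\bigl[\{\vc{P}_k^l(\vc{I}-\vc{P}_k)\vc{e}\}\otimes\vc{I}\bigr].
\]
The absolute row sums of $\vc{A}_k^*$ are at most one, so the middle
factor sums over $m\ge1$ to $\vc{\Gamma}_k^*$. Now take the
coefficient of $\vc{z}^{\vc{n}}$.
\end{proof}

\section{Implementation of the Recursion}\label{sec:impl}

In this section, we compute the distributions directly from
(\ref{eq:qF}) and (\ref{eq:p}), so that $\vc{v}_k(\vc{n})$,
$\vc{A}_k(\vc{n})$ and $\vc{\Gamma}_k(\vc{n})$ are not needed. We work
under Assumption \ref{ass:ph} and in exact arithmetic. As in the error
analysis of \cite{MT}, we regard
\[
\vc{v}^{(j)}=\int_0^\infty e^{-\theta x}\frac{(\theta x)^j}{j!}d\vc{v}(x),
\quad
\gamma_k^{(j)}=\int_0^\infty e^{-\theta x}\frac{(\theta x)^j}{j!}dH_k(x),
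\quad
\overline{\vc{v}}=\int_0^\infty x\,d\vc{v}(x)
\]
as known; see \cite{MT,TakQL,TH} for their computation.

We first find the $\vc{r}_{k,j}(l)$. Put
$\gamma_k(w)=\sum_j\gamma_k^{(j)}w^j$, and let $\vc{b}_k^{(j)}$ be the
coefficient of $w^j$ in
$\vc{b}_k(w)=\sum_{m\ge1}\gamma_k(w)^m\vc{\alpha}_k\vc{P}_k^{m-1}$.
From $\vc{b}_k(w)=\gamma_k(w)[\vc{\alpha}_k+\vc{b}_k(w)\vc{P}_k]$ we
get
\[
\vc{b}_k^{(j)}=\Bigl[\gamma_k^{(j)}\vc{\alpha}_k
+\sum_{i=1}^j\gamma_k^{(i)}\vc{b}_k^{(j-i)}\vc{P}_k\Bigr]
\bigl(\vc{I}-\gamma_k^{(0)}\vc{P}_k\bigr)^{-1},\qquad j\ge0,
\]
which is the recursion of \cite[Lemma IV.5]{MT} up to a factor
$\vc{I}-\vc{P}_k$. By (\ref{eq:r}),
$\sum_jw^j\vc{r}_{k,j}(l)
=\sum_{m\ge1}g_k(m+l)\gamma_k(w)^m\sum_iw^i\vc{v}^{(i)}\vc{D}_k$, and
therefore
\begin{equation}\label{eq:rph}
\vc{r}_{k,j}(l)=\sum_{i=0}^j
\bigl[\vc{b}_k^{(j-i)}\vc{P}_k^l(\vc{I}-\vc{P}_k)\vc{e}\bigr]
\vc{v}^{(i)}\vc{D}_k .
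\end{equation}

For a power series $\vc{x}$ with row vector coefficients, let
$\|\vc{x}\|$ be the sum of the absolute values of all elements of all
its coefficients. Every series that we need has the form
\begin{equation}\label{eq:x}
\vc{x}(\vc{z})=\sum_{j\ge0}\vc{a}_j(\vc{z})\vc{F}(\vc{z})^j,
\end{equation}
where the $\vc{a}_j$ have nonnegative coefficients and
$\sigma=\sum_j\|\vc{a}_j\|$ is known:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
$\vc{x}$ & $\vc{a}_j$ & $\sigma$\\
\hline
$\vc{q}_k^*$ & $\lambda_k^{-1}\vc{r}_{k,j}^*$ & $1$\\
$\vc{u}_k^*$ & $\theta^{-1}\sum_{i>j}\vc{r}_{k,i}^*$ &
$\sum_n\bigl[n\overline{\vc{v}}+\tfrac12n(n+1)h_k\vc{\pi}\bigr]
\vc{D}_k(n)\vc{e}$\\
row $i$ of $\vc{A}_k^*$ & $\gamma_k^{(j)}\vc{\delta}(i)$ & $1$\\
$\vc{v}_k^*/(\vc{\pi}\vc{D}_k\vc{e})$ &
$\vc{v}^{(j)}\vc{D}_k/(\vc{\pi}\vc{D}_k\vc{e})$ & $1$\\
\hline
\end{tabular}
\end{center}
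In the second row,
$\sigma=\theta^{-1}\sum_ii\,\vc{r}_{k,i}^*(1)\vc{e}$ is evaluated by
(\ref{eq:r}), and it is finite if $\E[V]<\infty$. The coefficients and
the norm of each $\vc{a}_j$ are obtained in finitely many operations:
the bracket in (\ref{eq:rph}) sums over $l$ to
$\vc{b}_k^{(j-i)}\vc{e}$, and (\ref{eq:rsum}) converts the sums over
$i>j$ into sums over $i\le j$. The last two rows are included only for
comparison with \cite{MT}.

Given $\varepsilon>0$, we evaluate (\ref{eq:x}) by Horner's rule with
truncation.

\medskip\noindent
{\bf Step 1.} Find $R\ge0$ with
$\sum_{j\le R}\|\vc{a}_j\|>\sigma-\varepsilon/2$, and set
$\vc{x}_{R+1}=\vc{0}$.

\medskip\noindent
{\bf Step 2.} For $j=R,R-1,\dots,0$, compute the terms of
$\vc{a}_j+\vc{x}_{j+1}\vc{F}$ in order of total degree, until the
polynomial $\vc{x}_j$ formed by the computed terms satisfies
\[
\|\vc{x}_j\|>\|\vc{a}_j\|+\|\vc{x}_{j+1}\|-\frac{\varepsilon}{2(R+1)} .
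\]

\begin{thm}\label{thm:alg}
If $\sigma<\infty$, the procedure terminates, $\vc{x}-\vc{x}_0$ has
nonnegative coefficients, and $\|\vc{x}-\vc{x}_0\|<\varepsilon$.
\end{thm}

\begin{proof}
Step 1 ends because $\sigma<\infty$. Since $\vc{F}(1,\dots,1)$ is
stochastic, multiplication by $\vc{F}$ preserves the norm of a series
with nonnegative coefficients. Thus $\vc{a}_j+\vc{x}_{j+1}\vc{F}$ has
norm $\|\vc{a}_j\|+\|\vc{x}_{j+1}\|$, and each stage of Step 2 ends.
The discarded part $\vc{d}_j=\vc{a}_j+\vc{x}_{j+1}\vc{F}-\vc{x}_j$ is
nonnegative, with norm less than $\varepsilon/(2(R+1))$. Finally,
\[
\vc{x}-\vc{x}_0=\sum_{j>R}\vc{a}_j\vc{F}^j
+\sum_{j=0}^{R}\vc{d}_j\vc{F}^j ,
\]
and each of the two sums is nonnegative with norm less than
$\varepsilon/2$.
\end{proof}

The first row of the table thus gives the distribution at departures
within $\varepsilon$. The second row gives the time-average
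distribution.

\begin{coro}
Suppose that Assumption \ref{ass:ph} holds and $\E[V]<\infty$. Let
$\breve{\vc{u}}_k$ be the output of the procedure for $\vc{u}_k^*$
with tolerance $\varepsilon/(2K)$. Then the polynomial
$\breve{\vc{p}}=\vc{\pi}-\sum_k(1-z_k)\breve{\vc{u}}_k$ satisfies
$\|\vc{p}^*-\breve{\vc{p}}\|<\varepsilon$.
\end{coro}

\begin{proof}
Multiplication by $1-z_k$ at most doubles the norm. Apply this and
Theorem \ref{thm:alg} to (\ref{eq:p}).
\end{proof}

\begin{rem}
For the last two rows of the table, Theorem \ref{thm:alg} gives
finitely supported lower approximations with
\[
\sum_{\vc{n}}\breve{\vc{A}}_k(\vc{n})\vc{e}>(1-\varepsilon)\vc{e},
\qquad
\sum_{\vc{n}}\breve{\vc{v}}_k(\vc{n})\vc{e}
>(1-\varepsilon)\vc{\pi}\vc{D}_k\vc{e}.
\]
These are the bounds that \cite[Theorem V.1]{MT} establishes for a
different procedure. That procedure uses $\overline{\vc{v}}$, whereas
here these two bounds do not require $\E[V]<\infty$.
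\end{rem}

\section{Concluding Remarks}\label{sec:concl}

We obtained the joint queue length distributions at departures and at
a random time from a single lemma, for general batch size and service
time distributions with finite means and $\rho<1$. Under Assumption
\ref{ass:ph} and $\E[V]<\infty$, one recursion computes both
distributions with a prescribed truncation error.

The formulas take the virtual waiting time distribution as their
input, as they do in \cite{MT}. Its transform equation \cite{TH} is
neither used nor reproved here. Our derivation of (\ref{eq:rel})
relies on FIFO, which is the setting of \cite{MT}, while balance
arguments such as those of \cite{BBKM} also cover other disciplines.
We have made no numerical experiments, and we make no claim about
running times.

\end{document}
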